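# The single-ratio complexity of generalized fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evaluating the partial dual of a convex generalized fractional program amounts to solving one single-ratio problem. We determine how many such problems are needed when they are the only means of access to the program. Suppose that there are $m\ge 4$ ratios with values in $[0,1]$, that each denominator varies by a factor of at most $\kappa$, and that the optimal value is wanted within $\varepsilon\le(20m)^{-2}$. Up to absolute constants, the worst-case number is
$$\min\Big\{m\ln\frac{\kappa}{\varepsilon},\ m^2\ln\frac{\ln(e\kappa)}{\varepsilon}\Big\}.$$
The upper bound is attained by a deterministic algorithm which also delivers $\varepsilon$-optimal primal and dual solutions. The lower bound holds for linear ratios and randomized algorithms. Hence the dependence on $\kappa$ is eventually doubly logarithmic, while the dependence on $m$ changes from linear to quadratic. Only subproblems are counted, and not the work between them.

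*Keywords:* Generalized fractional programming; Duality; Oracle complexity; Cutting plane methods; Scaling

## 1. Introduction

The problem of minimizing the largest of several ratios is usually solved by parametric methods. Crouzeix, Ferland and Schaible [7,8] extended the single-ratio procedure of Dinkelbach [9] to this problem, and a connection with ratio games was developed in [5]. Barros, Frenk, Schaible and Zhang [1] introduced a partial dual whose objective is the optimal value of a single-ratio problem. They also gave an algorithm for this dual, of which variants appear in [2,10].

Each iteration of the algorithm in [1] solves a single-ratio problem and a parametric min–max problem involving all the ratios. In every test class of [1, Tables 1–4] the first takes less than a fifth of the running time, and the second more than three quarters. It is therefore natural to ask what happens if the second is dropped. How many single-ratio problems does it take to solve a problem with $m$ ratios?

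We answer this question up to a constant factor for $m\ge4$ ratios with values in $[0,1]$ and accuracy $\varepsilon\le(20m)^{-2}$. The answer depends on the factor $\kappa$ by which a denominator can vary. It is of order $m\ln(\kappa/\varepsilon)$ up to $\kappa=\varepsilon^{-m}$. It then stays at $m^2\ln(1/\varepsilon)$ up to $\kappa=e^{1/\varepsilon}$, and from there on it is $m^2\ln\ln\kappa$. By comparison, both algorithms of [1] may need a number of iterations proportional to $\kappa$.

The center of gravity method (see [12]) gives the bound $O(m\ln(\kappa/\varepsilon))$, and the classical lower bound for convex minimization [4,12] gives $\Omega(m\ln(1/\varepsilon))$ at such accuracies. We know of no sharper bounds for this question. The minimax results of Wang, Chen and Xia [15] concern one ratio and count parametric subproblems.

Our doubly logarithmic upper bound combines the centerpoint method, studied by Basu and Oertel [3], with geometric rounding, which is familiar from approximation schemes such as [13]. Chen, Li and Yannakakis [6] use a related elimination of grid points to compute fixed points. A centerpoint cut is only guaranteed to remove a fraction $1/m$ of the candidates, and so this method loses a factor $m$. The main work of the paper is to show that for large $\kappa$ no algorithm avoids this loss. We do so by fitting order $m^2$ binary searches into $m$ variables. The accounting for these searches follows the string guessing argument of Braun, Guzmán and Pokutta [4]. Independent searches also occur in the integer lower bounds of [3]. There they are kept apart by integrality, and here by the sizes of the denominators.

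Section 2 recalls the dual approach and fixes the model. The algorithm is presented in Section 3 and the hard problems in Section 4. In Section 5 the bounds are combined.

## 2. Dual algorithms for generalized fractional programming

Let $\mathcal X\subset\mathbb R^n$ be nonempty, compact and convex. For $i=1,\dots,m$ let $f_i$ be continuous and convex on $\mathcal X$, and let $g_i$ be continuous, concave and positive. We study
$$(P)\qquad \mu^*:=\min_{x\in\mathcal X}\max_{i}\frac{f_i(x)}{g_i(x)} .$$
Denote by $\mathcal P(m,\kappa)$ the class of these problems, with $n$ arbitrary, for which
$$0\le f_i\le g_i\ \text{ on }\mathcal X,\qquad \max_{\mathcal X}g_i\le\kappa\min_{\mathcal X}g_i\qquad(i=1,\dots,m).$$
For nonnegative numerators the first condition only fixes the unit in which the ratios are measured. The class is unchanged if a pair $(f_i,g_i)$ is multiplied by a positive constant.

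Write $|y|$ for the sum of the coordinates of a nonnegative vector, and let $\Sigma:=\{y\in\mathbb R^m_+:|y|=1\}$. Put
$$h(x,y):=\frac{y^Tf(x)}{y^Tg(x)},\qquad c(y):=\min_{x\in\mathcal X}h(x,y).$$
By [1, Eq. (3)] there is no duality gap:
$$\mu^*=\max_{y\in\Sigma}c(y).\tag{1}$$

The dual algorithm of [1] takes as $y_{k+1}$ a maximizer over $\Sigma$ of $F(y,c(y_k))$, where $F(y,\mu):=\min_{x\in\mathcal X} y^T(f(x)-\mu g(x))$. Its type-2 version first divides each pair $(f_i,g_i)$ by the value of $g_i$ at the current primal point. Both can be slow when $\kappa$ is large.

**Example 2.1.** Let $\mathcal X$ be the unit simplex in $\mathbb R^2$, and let $f_1=x_1$, $f_2=\kappa x_2$ and $g_1=g_2=x_1+\kappa x_2$ with $\kappa>1$. Then $c(y)=\min\{y_1,y_2\}$, $\mu^*=1/2$ and $F(y,\mu)=\min\{y_1-\mu,\kappa(y_2-\mu)\}$. For $0\le\mu<1/2$ the maximizer of $F(\cdot,\mu)$ has smaller coordinate $\mu+(1-2\mu)/(\kappa+1)$. Hence
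$$\mu^*-c(y_{k+1})=\frac{\kappa-1}{\kappa+1}\,\big(\mu^*-c(y_k)\big).$$
Starting from a vertex, at least $\frac{\kappa-1}{2}\ln\frac1{2\varepsilon}$ iterations are needed to reach accuracy $\varepsilon$. Since $g_1=g_2$, the type-2 version generates the same iterates.

A *call* at $y\in\Sigma$ returns a minimizer $x$ of $h(\cdot,y)$ together with $f(x)$ and $g(x)$. We consider algorithms which know $m$, $\kappa$ and $\varepsilon$, and which obtain all further information from calls.

**Definition 2.1.** $N(m,\kappa,\varepsilon)$ is the least $N$ for which some randomized algorithm, making at most $N$ calls, returns a number within $\varepsilon$ of $\mu^*$ with probability at least $2/3$. This is required for every problem in $\mathcal P(m,\kappa)$ and every fixed rule for choosing among minimizers.

Estimating $\mu^*$ is a weak requirement. An $\varepsilon$-optimal dual solution gives such an estimate after one more call, and an $\varepsilon$-optimal primal solution gives one after an evaluation of $f$ and $g$.

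## 3. The dual problem and how to solve it with single ratios

Throughout this section $m\ge2$ and $0<\varepsilon\le1$. A preliminary call provides a point $x_0\in\mathcal X$, and we divide each pair $(f_i,g_i)$ by $g_i(x_0)$. Calls and dual solutions for the scaled problem correspond to those for the original problem under a rescaling of the coordinates of $y$. We may therefore assume that
$$\kappa^{-1}\le g_i(x)\le\kappa\qquad(x\in\mathcal X,\ i=1,\dots,m).\tag{2}$$

Suppose that calls at $y_1,\dots,y_k$ have returned $x_1,\dots,x_k$, and define
$$\underline\mu_k:=\max_{j\le k}c(y_j),\qquad \overline\mu_k:=\max_{y\in\Sigma}\min_{j\le k}h(x_j,y).$$

**Lemma 3.1.** *We have $\underline\mu_k\le\mu^*\le\overline\mu_k$. Without further calls one can find $\bar x\in\mathcal X$ with $\max_i f_i(\bar x)/g_i(\bar x)\le\overline\mu_k$.*

**Proof.** The first inequality follows from (1). Consider the problem of minimizing
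$$\max_i\frac{\sum_j\lambda_jf_i(x_j)}{\sum_j\lambda_jg_i(x_j)}$$
over the unit simplex in $\mathbb R^k$. Its dual objective is $\min_j h(x_j,y)$, and so by (1) its optimal value is $\overline\mu_k\ge0$. For an optimal $\lambda$ put $\bar x:=\sum_j\lambda_jx_j$. Convexity of $f_i$ and concavity of $g_i$ give $f_i(\bar x)\le\overline\mu_k\,g_i(\bar x)$ for all $i$. This also proves the second inequality. □

The next lemma shows that the dual variables are only needed to relative accuracy. Let $\tau:=\varepsilon/(2\kappa^2)$.

**Lemma 3.2.** *Let $y\in\Sigma$ and $y\le z\le(1+\varepsilon/2)y+w$, where $w\ge0$ and $|w|\le\tau$. Then $h(x,z/|z|)\ge h(x,y)-\varepsilon$ for every $x\in\mathcal X$.*

**Proof.** We have $z^Tf(x)\ge y^Tf(x)\ge0$. By (2), $w^Tg(x)\le\tau\kappa\le(\varepsilon/2)\,y^Tg(x)$, and so $z^Tg(x)\le(1+\varepsilon)\,y^Tg(x)$. Thus $h(x,z/|z|)\ge h(x,y)/(1+\varepsilon)$, and the claim follows from $h\le1$. □

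Accordingly, let $H:=\lceil\ln(m/\tau)/\ln(1+\varepsilon/2)\rceil$. Let $Z\subset\Sigma$ consist of the points $z/|z|$ for which every coordinate of $z$ is one of the numbers $(\tau/m)(1+\varepsilon/2)^t$, $t=0,\dots,H$. Since $\ln(1+\varepsilon/2)\ge\varepsilon/3$, the set $Z$ has at most $(H+1)^m$ points, where
$$H+1\le\frac5\varepsilon\ln\frac{2m\kappa^2}{\varepsilon}.\tag{3}$$

We use two classical facts about an affine space of dimension $m-1$.

- Every closed half-space containing the center of gravity of a convex body contains at least a fraction $1/e$ of its volume [11].
- Every nonempty finite set has a *centerpoint* in its convex hull. This is a point such that every closed half-space containing it contains at least a fraction $1/m$ of the set [14].

They lead to a *volume version* and a *grid version* of the following procedure.

**Algorithm 3.1.**

*Step 0.* Scale the problem so that (2) holds. Let $S_0:=\Sigma$ (volume version) or $S_0:=Z$ (grid version), and let $k:=1$.

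*Step 1.* Let $y_k$ be the center of gravity, respectively a centerpoint, of $S_{k-1}$. Obtain $x_k$ by a call at $y_k$.

*Step 2.* **If** $\overline\mu_k-\underline\mu_k\le\varepsilon$, **Then** return $\bar x$ and a best $y_j$, and **Stop**. **Else GoTo** Step 3.

*Step 3.* Let $S_k:=\{y\in S_{k-1}:h(x_k,y)>c(y_k)\}$, let $k:=k+1$, and **GoTo** Step 1.

**Theorem 3.1.** *For $m\ge2$, $0<\varepsilon\le1$ and any problem in $\mathcal P(m,\kappa)$, Algorithm 3.1 returns primal and dual solutions whose objective values differ by at most $\varepsilon$. The volume version and the grid version make, respectively, at most*
$$2+3m\ln\frac{3\kappa^2}{\varepsilon}\qquad\text{and}\qquad 2+m^2\ln\Big(\frac5\varepsilon\ln\frac{2m\kappa^2}{\varepsilon}\Big)$$
*calls.*

**Proof.** The statement about the output follows from Lemma 3.1. Step 3 removes the points with $y^T(f(x_k)-c(y_k)g(x_k))\le0$. In the affine hull of $\Sigma$ this inequality defines the whole space or a closed half-space, and $y_k$ satisfies it.

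Suppose that the algorithm does not stop in iteration $k$, and let $y$ attain $\overline\mu_k$. Every $z$ as in Lemma 3.2 satisfies
$$h(x_j,z/|z|)\ge\overline\mu_k-\varepsilon>\underline\mu_k\ge c(y_j)\qquad(j\le k).$$
Hence $z/|z|$ lies in $S_k$ whenever it lies in $S_0$.

In the volume version, $S_k$ therefore contains $(y+\tau\Sigma)/(1+\tau)$. Comparing volumes gives $(\varepsilon/(3\kappa^2))^{m-1}\le(1-1/e)^k$, and so $k\le3m\ln(3\kappa^2/\varepsilon)$.

In the grid version, round each coordinate of $y$ up to the next grid value. The result satisfies Lemma 3.2 with all $w_i=\tau/m$. So $S_k$ is nonempty and $1\le(1-1/m)^k(H+1)^m$, which gives $k\le m^2\ln(H+1)$.

In both cases Step 1 is well defined in the next iteration. Adding the final and the preliminary call, and using (3), completes the proof. □

## 4. Hard problems and how to construct them

A *piece* is a function $\phi(y)=a^Ty/p^Ty$ on $\Sigma$, given by vectors $p>0$ and $a$ with $-p\le a\le p$. To a nonempty finite family $\Phi$ of pieces we associate the following problem. The set $\mathcal X\subset\mathbb R^m\times\mathbb R^m$ is the convex hull of the points $((p-a)/2,\,p)$, and $f$ and $g$ are the two coordinate projections. Thus the ratios are linear and known, and only the polytope $\mathcal X$ is hidden. We have
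$$c(y)=\tfrac12\Big(1-\max_{\phi\in\Phi}\phi(y)\Big),\qquad \mu^*=\tfrac12(1-V),\quad\text{where } V:=\min_{y\in\Sigma}\max_{\phi\in\Phi}\phi(y).\tag{4}$$
If all entries of the vectors $p$ lie in an interval $[\delta,\kappa\delta]$, the problem belongs to $\mathcal P(m,\kappa)$. A call at $y$ will return the point of a piece attaining the maximum in (4), with ties resolved by a fixed order.

We first encode a binary search in two variables. Words are finite strings over $\{0,1\}$, and the children of a word $v$ are $v0$ and $v1$.

**Definition 4.1.** Let $0<\eta\le1$. A *$(b,M,\eta)$-tree* assigns to every nonempty word $v$ of length at most $b$ two linear forms $a_v,p_v$ on $\mathbb R^2$. With $r_v:=a_v/p_v$, the following must hold.

(T1) For $u\in\mathbb R^2_+$ we have $-p_v(u)\le a_v(u)\le p_v(u)$ and $|u|\le p_v(u)\le M|u|$.

(T2) Let $v$ be a possibly empty word of length less than $b$, and let $0\ne u\in\mathbb R^2_+$. Then some child $v'$ of $v$ has $r_{v'}(u)\ge\eta$ and satisfies
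$$r_w(u)\le r_{v'}(u),\qquad p_w(u)\le p_{v'}(u)$$
for all words $w$ of the tree which extend $v$ by at least two letters.

(T3) For every word $\theta$ of length $b$ there is $u_\theta\in\mathbb R^2_+$ with $|u_\theta|=1$ and $r_v(u_\theta)\le\eta/12$ for all nonempty prefixes $v$ of $\theta$.

The search can be paid for either in accuracy or in the range of the denominators. The first construction below is a version of the classical one [4,12].

**Lemma 4.1.** *For every integer $b\ge1$ there exist a $(b,1,8^{-b})$-tree and a $(b,\exp(32^b),1/2)$-tree.*

**Proof.** In both constructions $s$ denotes the length of $v$, with $0\le s<b$.

For the first tree let every denominator be $|u|$, and write $t=u_2/|u|$. Put $t_\emptyset=1/2$, $t_{v0}=t_v-4^{-s-1}$ and $t_{v1}=t_v+4^{-s-1}$. Define
$$r_{v0}=2^{-s}(t-t_v)+8^{-s}/6,\qquad r_{v1}=2^{-s}(t_v-t)+8^{-s}/6.\tag{5}$$
All $t_v$ lie in $[1/6,5/6]$, which gives (T1). The larger of the two functions in (5) is
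$$\psi_v(t)=2^{-s}|t-t_v|+8^{-s}/6\ge8^{-b}.$$
For a child $v'$ of length less than $b$ and every real $t$,
$$\psi_{v'}(t)\le2^{-s-1}|t-t_v|+8^{-s}\big(\tfrac18+\tfrac1{48}\big)\le\psi_v(t).$$
Iterating this inequality proves (T2). If $v$ is a proper prefix of $\theta$, then $t_\theta$ lies on the side of $t_v$ indicated by the next letter, at distance at least $4^{-s}/6$. So the functions belonging to prefixes of $\theta$ are nonpositive at $t_\theta$, and (T3) holds.

For the second tree put
$$Q=24b,\qquad P=Q^{2^{b+1}},\qquad \alpha_s=(1+1/Q)^{-s},\qquad \sigma_s=P^{2(b-s)-1}.$$
Let $n_\emptyset=0$, $n_{v0}=n_v-2^{b-1-s}$ and $n_{v1}=n_v+2^{b-1-s}$, so that $|n_v|\le2^b-1$. Define
$$\begin{aligned}
a_{v0}&=\alpha_s\sigma_s\,Qu_2, & p_{v0}&=\sigma_s\,(Q^{2n_v}u_1+Qu_2),\\
a_{v1}&=\alpha_s\sigma_s\,Q^{2n_v+1}u_1, & p_{v1}&=\sigma_s\,(Q^{2n_v+1}u_1+u_2).
\end{aligned}$$
The coefficients of these denominators lie in $[P^{2(b-s-1)},P^{2(b-s)}]$. Hence longer words have denominators which are no larger. Moreover (T1) holds, because
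$$\ln P^{2b}=b\,2^{b+2}\ln(24b)\le16b^22^b\le32^b.$$
If $u_2\ge Q^{2n_v}u_1$ then $r_{v0}(u)\ge\alpha_{s+1}$, and otherwise $r_{v1}(u)\ge\alpha_{s+1}$. Longer words have ratios at most $\alpha_{s+1}$, and $\alpha_{s+1}\ge e^{-1/24}>1/2$. This proves (T2).

Finally take $u_\theta$ proportional to $(1,Q^{2n_\theta})$. If $v0$ is a prefix of $\theta$, then $n_\theta\le n_v-1$ and $r_{v0}(u_\theta)\le1/Q$. If $v1$ is a prefix, then $n_\theta\ge n_v+1$ and $r_{v1}(u_\theta)\le1/Q$. As $1/Q\le1/24$, (T3) follows. □

We now show how the same pair of variables can carry $k$ different searches. Let $m\ge4$, and fix a $(b,M,\eta)$-tree, an integer $k$ and a number $B$ with
$$1\le k\le d_0:=\lfloor(m-1)/3\rfloor,\qquad B\ge12\max\{m^2,M/\eta\}.\tag{6}$$
Put $d:=k\lfloor d_0/k\rfloor$. Then $d\ge d_0/2\ge m/12$.

Divide the coordinates of $y$ into $d$ *blocks* $(u_l,q_l)\in\mathbb R^2\times\mathbb R$ and at least one spare coordinate. Divide the blocks into $d/k$ *groups* of size $k$. For a block $l$ and a *level* $j\in\{1,\dots,k\}$ define the linear form
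$$\gamma_{l,j}(y):=B^{-2j}|y|+B^{2j}q_l.$$
Let $\beta_j:=(\eta/2)(1+1/k)^{1-j}$ for $j=1,\dots,k+1$, and observe that $\beta_{k+1}>\eta/6$. We use four kinds of pieces:
$$T_{l,j,v}=\frac{a_v(u_l)}{p_v(u_l)+\gamma_{l,j}},\qquad E_{l,j}=\frac{\eta|u_l|}{|u_l|+\gamma_{l,j}},\qquad D_{j,J}=\frac{\beta_j\Gamma}{\Gamma+W/k},\qquad C=\frac{(\eta/6)|y|}{|y|}.$$
In $D_{j,J}$ the set $J$ consists of $k-j+1$ blocks of one group, and
$$\Gamma:=\sum_{l\in J}\gamma_{l,j},\qquad W:=\sum_{l\in J}|u_l|.$$
All coefficients of the denominators lie in $[B^{-2k},2B^{2k}]$. Every nonempty subfamily therefore defines a problem in $\mathcal P(m,B^{5k})$.

Choose independently and uniformly at random:

- a word $\theta_{l,j}$ of length $b$ for each pair $(l,j)$;
- a map $\pi$ from blocks to levels which is bijective on each group;
- a bit $\xi$.

The family $\Phi$ consists of

- $T_{l,j,v}$, for every nonempty prefix $v$ of $\theta_{l,j}$;
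- $E_{l,j}$, whenever $\pi(l)\ne j$;
- $D_{j,J}$ with $J=\{l\in G:\pi(l)\ge j\}$, for every level $j$ and group $G$;
- $C$, if $\xi=1$.

Informally, the search $(l,j)$ is switched on when $|u_l|$ is large compared with $\gamma_{l,j}$. The pieces $D$ ask for a search to be switched on at every level in every group, and the pieces $E$ exclude all choices except $\pi$. An exclusion, however, remains hidden until the corresponding search has been completed.

**Lemma 4.2.** *If $\xi=1$ then $V\ge\eta/6$. If $\xi=0$ then $V\le\eta/12$.*

**Proof.** The first statement is due to $C$. For the second, take
$$u_l=B^{1-2\pi(l)}\,u_{\theta_{l,\pi(l)}},\qquad q_l=B^{-4\pi(l)}.$$
These coordinates sum to at most $2d/B\le1$. Placing the remainder on a spare coordinate gives a point $y\in\Sigma$.

Let $j\ne\pi(l)$. Then $\gamma_{l,j}\ge B^{2-2\pi(l)}=B|u_l|$, by the first term of $\gamma_{l,j}$ if $j<\pi(l)$ and by the second if $j>\pi(l)$. Hence $T_{l,j,v}\le M/B$ and $E_{l,j}\le\eta/B$, and both bounds are at most $\eta/12$.

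For $j=\pi(l)$ and a prefix $v$ of $\theta_{l,j}$, property (T3) gives $T_{l,j,v}\le\max\{r_v(u_l),0\}\le\eta/12$.

Finally let $D_{j,J}\in\Phi$. Every $l\in J$ has $q_l\le B^{-4j}$, and so $\Gamma\le2kB^{-2j}$. One block of $J$ has $\pi(l)=j$, and so $W\ge B^{1-2j}$. Thus $D_{j,J}\le(\eta/2)k\Gamma/W\le\eta k^2/B\le\eta/12$. □

It remains to bound what a call discloses. Fix an order on all the pieces, whether or not they belong to $\Phi$. It starts with the pieces $T$ by increasing word length, continues with the pieces $E$ and then the pieces $D$ by increasing level, and ends with $C$.

To answer a call at $y$, list all pieces by decreasing value at $y$, resolving ties by this order. Then *scan* the list until the first member of $\Phi$ is found. During the scans we keep a *record* of the random data. It is initially empty, is retained from call to call, and is extended as follows.

- At $T_{l,j,w}$, reveal further letters of $\theta_{l,j}$ as long as its recorded prefix is a proper prefix of $w$.
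- At $E_{l,j}$, perform the *test* whether $\pi(l)=j$, unless its outcome is already recorded.
- At $D_{j,J}$, reveal nothing.
- At $C$, reveal $\xi$.

**Lemma 4.3.** *Every scan has the following properties.*

(a) *If a letter is revealed at $T_{l,j,w}$, then the prefix recorded before is $w$ without its last letter.*

(b) *When $E_{l,j}$ is reached, the whole word $\theta_{l,j}$ is recorded.*

(c) *When $D_{j,J}$ is reached, a positive test is recorded for every block with $\pi(l)<j$. When $C$ is reached, a positive test is recorded for every block.*

*In particular, the record determines the answer to the call.*

**Proof.** Suppose that the recorded prefix $v$ of $\theta_{l,j}$ has length less than $b$. Then the scan has passed neither $T_{l,j,v0}$ nor $T_{l,j,v1}$, since either would have extended the record beyond $v$.

If $u_l\ne0$, choose the child $v'$ given by (T2). We have
$$T_{l,j,v'}=r_{v'}(u_l)\,\frac{p_{v'}(u_l)}{p_{v'}(u_l)+\gamma_{l,j}},$$
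where $r_{v'}(u_l)\ge\eta>0$, and the second factor increases with $p_{v'}(u_l)$. By (T1) and (T2), this value is at least $E_{l,j}$. It is also at least $T_{l,j,w}$ for every $w$ extending $v$ by two or more letters. If $u_l=0$, all these values are zero and either child may be taken as $v'$. In both cases the rule for ties puts $T_{l,j,v'}$ ahead of all these pieces, so none of them has been reached. This proves (a) and (b).

For (c), let the scan be at $\phi=D_{j,J}$, or at $\phi=C$ with $j:=k+1$. In either case $\phi(y)\le\beta_j$. Take a level $i<j$ and a group $G$, and put $J':=\{l\in G:\pi(l)\ge i\}$.

The piece $D_{i,J'}$ belongs to $\Phi$, so it has not been passed. It would precede $\phi$ in a tie, and therefore
$$D_{i,J'}(y)<\phi(y)\le\beta_{i+1}=\frac{\beta_i}{1+1/k}.$$
This forces $W>\Gamma$ in $D_{i,J'}$, and so some $l\in J'$ has $|u_l|>\gamma_{l,i}$. For this block $E_{l,i}(y)>\eta/2\ge\phi(y)$. The scan has thus passed $E_{l,i}$, which means that the test $\pi(l)=i$ is recorded with a positive outcome. As $i<j$ and $G$ were arbitrary, (c) follows.

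By (c) the record decides whether $D_{j,J}\in\Phi$ when this piece is reached. For the other pieces this is immediate from the rules. □

**Theorem 4.1.** *Let $m\ge4$, let a $(b,M,\eta)$-tree be given, and let $k$ and $B$ satisfy (6). If $\kappa\ge B^{5k}$ and $0<\varepsilon<\eta/48$, then*
$$N(m,\kappa,\varepsilon)\ge\frac{bkm}{6912}.$$

**Proof.** Consider an algorithm as in Definition 2.1 which makes at most $N$ calls. By averaging over its random choices, we may take it to be deterministic and successful with probability at least $2/3$ on the random problem above.

By (4) and Lemma 4.2, the values of $\mu^*$ for $\xi=0$ and for $\xi=1$ lie in two fixed intervals at distance $\eta/24>2\varepsilon$. A successful output therefore identifies $\xi$. Let $A$ be the event that $\xi$ is revealed. Outside $A$, changing $\xi$ does not change the run. Hence $2/3\le\Pr(A)+(1-\Pr(A))/2$, that is, $\Pr(A)\ge1/3$.

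Let $X$ be the total number of letters revealed. Each of them is uniform given the preceding record, and by Lemma 4.3(a) it ends the current scan with probability $1/2$. The number of letters which end a scan thus has expectation $\mathbb E X/2$. It is at most $N$, and so
$$\mathbb E X\le2N.\tag{7}$$

Put $t_0:=kd/48$. Let $A'$ be the event that $d$ positive outcomes occur among the first $\lfloor t_0\rfloor$ tests. Once the words and $\xi$ are fixed, the run is determined by the successive outcomes of the tests. On $A'$, the positions of the $d$ positive outcomes consequently determine $\pi$. There are $(k!)^{d/k}\ge(k/e)^d$ equally likely maps $\pi$, and so
$$\Pr(A')\le\binom{\lfloor t_0\rfloor}{d}\Big(\frac ek\Big)^d\le\Big(\frac{e^2t_0}{kd}\Big)^d=\Big(\frac{e^2}{48}\Big)^d<\frac16 .$$

On $A$ there are $d$ positive tests, by Lemma 4.3(c). On $A\setminus A'$ more than $t_0$ tests are therefore performed. They concern different pairs $(l,j)$, so Lemma 4.3(b) gives $X\ge bt_0$ on this event. Its probability exceeds $1/6$. With (7) we obtain $N\ge bt_0/12=bkd/576$, and the result follows from $d\ge m/12$. □

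For small $\kappa$ we need the classical bound of [4,12]. We include the short proof in the present model.

**Lemma 4.4.** *Let $m\ge2$ and $b\ge1$. If $0<\varepsilon<8^{-b}/(4m)$, then $N(m,1,\varepsilon)\ge(m-1)b/6$.*

**Proof.** Put $d=m-1$, and regard the functions (5) as affine functions of $t\in\mathbb R$. On $[0,d]$ their absolute values are at most $d$. Hence the functions $r_v(dy_l)/d$, $l=1,\dots,d$, are pieces on $\Sigma$ with denominator $|y|$.

Choose words $\theta_1,\dots,\theta_d$ of length $b$ and a bit $\xi$, independently and uniformly. Let $\Phi$ contain $r_v(dy_l)/d$ for every nonempty prefix $v$ of $\theta_l$, and the constant $8^{-b}/d$ if $\xi=1$. If $\xi=0$, the point with $y_l=t_{\theta_l}/d$ for $l\le d$ shows that $V\le0$. If $\xi=1$, then $V\ge8^{-b}/d$. A successful output thus identifies $\xi$.

Scan as before, resolving ties by word length and putting the constant last. The inequalities $\psi_{v'}\le\psi_v$ and $\psi_v\ge8^{-b}$ hold on all of $\mathbb R$. As in Lemma 4.3, they give property (a) and show that the constant is reached only after all $db$ letters are recorded. This event has probability at least $1/3$, and (7) gives $2N\ge db/3$. □

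## 5. Complexity results

All constants implicit in $O$, $\Omega$ and $\Theta$ below are absolute. We start with the second tree of Lemma 4.1, which does not require high accuracy.

**Theorem 5.1.** *If $m\ge4$, $0<\varepsilon\le1/100$ and $\ln\kappa\ge64m^2$, then*
$$N(m,\kappa,\varepsilon)=\Omega(m^2\ln\ln\kappa)\qquad\text{and}\qquad N(m,\kappa,\varepsilon)=O\Big(m^2\ln\frac{\ln\kappa}{\varepsilon}\Big).$$

**Proof.** The upper bound follows from Theorem 3.1. Let $R:=\ln\kappa\ge1024$ and $b:=\lfloor\ln R/\ln1024\rfloor\ge1$. Lemma 4.1 provides a tree with $\eta=1/2$ and $\ln M=32^b\le\sqrt R$. The choices $k=d_0$ and $B=e^{2\sqrt R}$ satisfy (6). Since $\sqrt R\ge8m$, we have $5k\ln B\le(10m/3)\sqrt R\le R$. Also $\varepsilon<\eta/48$. Theorem 4.1 applies, with $k\ge m/6$ and $b=\Omega(\ln R)$. □

We can now prove the main result.

**Theorem 5.2.** *Let $m\ge4$, $\kappa\ge1$ and $0<\varepsilon\le(20m)^{-2}$. Then*
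$$N(m,\kappa,\varepsilon)=\Theta\Big(\min\Big\{m\ln\frac\kappa\varepsilon,\ m^2\ln\frac{\ln(e\kappa)}{\varepsilon}\Big\}\Big).\tag{8}$$
*More explicitly,*
$$N(m,\kappa,\varepsilon)=\begin{cases}\Theta\big(m\ln(\kappa/\varepsilon)\big),&\kappa\le\varepsilon^{-m},\\[2pt] \Theta\big(m^2\ln(1/\varepsilon)\big),&\varepsilon^{-m}\le\kappa\le e^{1/\varepsilon},\\[2pt] \Theta\big(m^2\ln\ln\kappa\big),&\kappa\ge e^{1/\varepsilon}.\end{cases}$$
*The upper bound is attained by the better version of Algorithm 3.1. The lower bound already holds for linear ratios on polytopes.*

**Proof.** Write $L:=\ln(1/\varepsilon)$ and $R:=\ln\kappa$. Since $m\le1/\varepsilon$, the bounds of Theorem 3.1 are $O(m(R+L))$ and $O(m^2(L+\ln(1+R)))$. This is the upper bound in (8).

Let $b:=\lfloor L/\ln64\rfloor$ and $\eta:=8^{-b}$. Then $b\ge L/9$ and $\eta\ge\sqrt\varepsilon\ge20m\varepsilon$. Because $N$ is nondecreasing in $\kappa$, Lemma 4.4 gives $N=\Omega(mL)$ for every $\kappa$.

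If $R\ge5L$, apply Theorem 4.1 to the $(b,1,\eta)$-tree with
$$B=1/\varepsilon,\qquad k=\min\{d_0,\lfloor R/(5L)\rfloor\}.$$
Its hypotheses hold, because $B\ge400m^2$, $B\ge12/\sqrt\varepsilon\ge12/\eta$, $B^{5k}\le\kappa$ and $\varepsilon\le\eta/80$. We obtain $N=\Omega(\min\{m^2L,mR\})$. Together with the preceding bound, this shows for every $\kappa\ge1$ that
$$N=\Omega\big(\min\{m(R+L),\,m^2L\}\big).\tag{9}$$

If $R\le mL$, then $m(R+L)\le2m^2L$, and (9) matches the volume version. If $mL\le R\le1/\varepsilon$, then (9) reads $\Omega(m^2L)$. This matches the grid version, as $\ln(1+R)\le2L$. If $R\ge1/\varepsilon\ge400m^2$, Theorem 5.1 gives $\Omega(m^2\ln R)$. This again matches the grid version, as $L+\ln(1+R)\le3\ln R$.

In each case the lower bound is of the order of one of the two terms in (8), and so (8) follows. □

The lower bounds also compare the two subproblems used in [1]. The sign of $\min_x\max_i\{f_i(x)-\mu g_i(x)\}$ is that of $\mu^*-\mu$. In the problems of Theorem 4.1, this sign at the known parameter $\mu=1/2-\eta/16$ identifies $\xi$. One parametric min–max problem therefore settles a question which, in the setting of Theorem 5.1, costs $\Omega(m^2\ln\ln\kappa)$ single-ratio problems. In particular, for $m\ge4$ it cannot be replaced by a number of calls depending on $m$ alone.

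Finally, our results concern exact calls and count nothing else. The grid $Z$ has exponentially many points in $m$, and we make no claim that the grid version can be implemented in time polynomial in $m$. For $\varepsilon>(20m)^{-2}$, Theorems 3.1, 4.1 and 5.1 still apply under their stated hypotheses, but they do not determine $N$ for all $\kappa$.

## References

[1] A.I. Barros, J.B.G. Frenk, S. Schaible and S. Zhang, "A new algorithm for generalized fractional programs," *Mathematical Programming* 72 (1996) 147–175.

[2] A.I. Barros, J.B.G. Frenk, S. Schaible and S. Zhang, "Using duality to solve generalized fractional programming problems," *Journal of Global Optimization* 8 (1996) 139–170.

[3] A. Basu and T. Oertel, "Centerpoints: A link between optimization and convex geometry," *SIAM Journal on Optimization* 27 (2017) 866–889.

[4] G. Braun, C. Guzmán and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," *IEEE Transactions on Information Theory* 63 (2017) 4709–4724.

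[5] S. Chandra, B.D. Craven and B. Mond, "Generalized fractional programming duality: A ratio game approach," *Journal of the Australian Mathematical Society, Series B* 28 (1986) 170–180.

[6] X. Chen, Y. Li and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in: *Proceedings of the 56th ACM Symposium on Theory of Computing* (2024).

[7] J.P. Crouzeix, J.A. Ferland and S. Schaible, "An algorithm for generalized fractional programs," *Journal of Optimization Theory and Applications* 47 (1985) 35–49.

[8] J.P. Crouzeix, J.A. Ferland and S. Schaible, "A note on an algorithm for generalized fractional programs," *Journal of Optimization Theory and Applications* 50 (1986) 183–187.

[9] W. Dinkelbach, "On nonlinear fractional programming," *Management Science* 13 (1967) 492–498.

[10] M. El Haffari and A. Roubi, "Convergence of a proximal algorithm for solving the dual of a generalized fractional program," *RAIRO Operations Research* 51 (2017) 985–1004.

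[11] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific Journal of Mathematics* 10 (1960) 1257–1261.

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[13] C.H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of Web sources," in: *Proceedings of the 41st IEEE Symposium on Foundations of Computer Science* (2000) pp. 86–92.

[14] R. Rado, "A theorem on general measure," *Journal of the London Mathematical Society* 21 (1946) 291–300.

[15] J. Wang, H. Chen and Y. Xia, "Minimax-optimal root finding for monotone concave functions," arXiv:2612.46638.
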